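# The Largest Uniform Gain in Classified Mixed Model Prediction

Claude

*Autonomous unpublished manuscript*

Classified mixed model prediction uses the fact that a new subject shares its random effect with one of $m$ training classes. We determine how much this can improve on the subject's own sample mean when the improvement must hold for all values of the random effects. We work in the matched case of the nested-error regression model, with normal errors and known regression coefficients and error variance. With $k$ observations per class and $k_{\rm n}$ new observations, the largest uniform relative reduction in mean squared prediction error has order $m^{-2}(\log m)\min(1,k\log m/k_{\rm n})$, for all $m\ge2$, $k$ and $k_{\rm n}$. If $m\to\infty$ and $k_{\rm n}/k=o(\log m)$, it equals $\{2+o(1)\}m^{-2}\log m$, just as if the class effects were known. In this regime we also allow a network label that is correct with probability at least $p$, where $mp\{k/(2k+2k_{\rm n})\}^{1/2}\to t<\infty$. We find the exact constant, and show that the label increases it if and only if $t>2$. Under mild design conditions, these constants are attained when the model parameters are estimated.

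Key Words. Blaschke product, Chebyshev polynomial, classified mixed model prediction, lower bound, network communities, second-order minimaxity

## 1 Introduction

Classified mixed model prediction (CMMP; Jiang *et al.* 2018, Sun *et al.* 2018) assigns a new subject to a training class and uses that class to predict the subject's mixed effect. Ma and Jiang (2023) added network information through a working prior, which gives probability $p$ to the class suggested by the subject's community. They proved consistency and asymptotic optimality of the resulting predictor.

Their optimality theorem leaves two matters open. First, it multiplies the mean squared prediction error (MSPE) by a sequence of smaller order than the new sample size. On that scale the subject's own sample mean also has zero limiting risk, so the benefit of the training data is not measured. Second, the MSPE is averaged over independent normal random effects. The communities of a network are fixed, and their effects need be neither independent nor normal. We ask what can be guaranteed for the effects actually present.

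The training data and the new data follow the nested-error regression model

$$y_{ij}=x_{ij}'\beta+\alpha_i+\epsilon_{ij}\quad(i\le m,\ j\le k_i),\qquad y_{{\rm n}j}=x_{{\rm n}j}'\beta+\alpha_\gamma+\epsilon_{{\rm n}j}\quad(j\le k_{\rm n}).\tag{1}$$

The errors are independent $N(0,\tau^2)$ variables, independent of $(\alpha,\gamma)$. The unknown index $\gamma$ lies in $\{1,\dots,m\}$, which is the matched case. The target is $\theta_{\rm n}=\bar x_{{\rm n}\cdot}'\beta+\alpha_\gamma$. The direct predictor $\bar y_{{\rm n}\cdot}$ has MSPE $\tau^2/k_{\rm n}$.

Number the classes so that the network label is 1. Let $\mathcal P_p$ consist of all laws of $(\alpha,\gamma)$ with ${\rm P}(\gamma=1\mid\alpha)\ge p$. Define the *uniform gain* $\Gamma(p)$ by

$$\inf_{\hat\theta}\ \sup_{\mathcal P_p}\ {\rm E}(\hat\theta-\theta_{\rm n})^2=\frac{\tau^2}{k_{\rm n}}\{1-\Gamma(p)\}.\tag{2}$$

The infimum is over all predictors, which may use $\beta$ and $\tau^2$. For $p=0$, the supremum is the largest conditional MSPE given $(\alpha,\gamma)$.

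Selecting a class does not secure a positive gain.

**Example 1.** Suppose that the class effects are known and equally spaced, $2.4\tau/\sqrt{k_{\rm n}}$ apart, and that $\gamma$ is uniform. Every class matcher errs with probability at least $2(1-1/m)\Phi(-1.2)$, the error of the nearest-effect rule. A predictor that uses the effect of the selected class therefore has MSPE at least $1.32(1-1/m)\tau^2/k_{\rm n}$. For $m\ge5$, it is worse than $\bar y_{{\rm n}\cdot}$.

Nevertheless, the gain is positive. We find its order for all balanced designs, and its exact leading term unless the training classes are much smaller than the new sample.

The closest earlier results concern known parameter sets or given mixtures. For a unit-variance normal mean in a known interval of length $\Lambda\to\infty$, the minimax gain is asymptotic to $4\pi^2/\Lambda^2$ (Levit 1980, Bickel 1981). Bickel (1983) studied the cost of doing well at one known point. If the class effects and their probabilities are known, the Bayes gain is the Fisher information of an $m$-component normal mixture (Brown 1971). Approximation by such mixtures, and the information in them, are studied by Ma, Wu and Yang (2024), Wang, Barletta and Dytso (2025) and Barletta and Dytso (2026). A spacing of order $(\log m)^{-1/2}$ between atoms is familiar from that literature, and we claim no novelty for the case of known effects.

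In (1), however, the effects are observed with error. When $k_i=k_{\rm n}$, their standard errors exceed this spacing by an unbounded factor. Our main findings are that these errors cost nothing to leading order while $k_{\rm n}/k_i=o(\log m)$, and that they reduce the order of the gain once $k_{\rm n}/k_i\gg\log m$. The network label behaves differently: it is discounted at every noise level, and it contributes only above a threshold.

Section 2 gives the exact constant and a predictor that attains it. Section 3 treats arbitrary sample sizes, and Section 4 concludes. The longer proofs are in the Supplementary Material, which follows the references.

## 2 Exact gain and the value of the network label

Write

$$k_*=\min_ik_i,\quad a=\frac{k_1}{k_1+k_{\rm n}},\quad \lambda=\log m,\quad \Omega=\sqrt{2\lambda},\quad \rho=\frac{\Omega}{2\pi},\quad \rho_1=\rho\sqrt{a/2}.$$

### 2.1 The second-order minimax risk

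For $z<\pi^2$, let $\kappa(z)=\sqrt z\cot(\sqrt z/2)>0$, continued analytically to $z\le0$. Define

$$J(t)=\sup_{z<\pi^2}\{4z+8t\kappa(z)\},\qquad t\ge0.\tag{3}$$

**Theorem 1 (exact uniform gain).** Suppose that $m\to\infty$, $k_{\rm n}/k_*=o(\log m)$ and $mp\sqrt{a/2}\to t\in[0,\infty)$. Then

$$\Gamma(p)=\left\{\frac{J(t)}{2\pi^2}+o(1)\right\}\frac{\log m}{m^2}.$$

The constant $J(t)/(2\pi^2)$ equals 2 for $t\le2$ and exceeds 2 for $t>2$.

When $k_1=k_{\rm n}$, the threshold is $p=4/m$, four times the accuracy of a random guess. When $k_1/k_{\rm n}\to\infty$, it is $p=2\sqrt2/m$. For $p=0$, our lower bound uses a fixed vector $\alpha$, so being told $\alpha$ would not improve the constant 2.

The sample size condition allows $k_*/k_{\rm n}\to0$. By comparison, Theorem 8(II) of Ma and Jiang (2023) requires this ratio to grow as a power of $m$.

The following lemma links the upper and lower bounds.

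**Lemma 1.** (I) For $z<\pi^2$ and $\varepsilon\in(0,1)$, there are smooth decreasing functions $\psi_-,\psi_+$ on $[0,1]$ such that

$$2\psi_\pm'+\psi_\pm^2=-4z,\qquad \Delta:=\psi_--\psi_+\ge4(1-\varepsilon)\kappa(z).$$

(II) $J(t)$ is the minimum of $4\int u'^2$ over Lipschitz $u\ge0$ on $[-1/2,1/2]$ with $u(\pm1/2)=0$, $\int u^2=1$ and $u(0)^2\ge t$. The function $J$ is continuous, equals $4\pi^2$ on $[0,2]$, and exceeds $4\pi^2$ on $(2,\infty)$.

### 2.2 A predictor that attains the bound

When $\beta$ and $\tau^2$ are known, sufficiency and rescaling reduce (1) to independent observations

$$Y\sim N(\theta,1),\qquad X_i\sim N(\mu_i,s_i^2),\qquad\theta=\mu_\gamma,\qquad s_i^2=k_{\rm n}/k_i.\tag{4}$$

To allow for estimated parameters later, fix $\eta>0$, put $\delta=m^{-\eta}$, and consider the larger model

$$Y\sim N(\theta,v),\qquad X_i\sim N(\mu_i,vs_i^2),\qquad|v-1|\le\delta,\qquad|\theta-\mu_\gamma|\le\delta.\tag{5}$$

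Let $g=g(y;X)$ and $g'=\partial g/\partial y$ be bounded. Stein's (1981) identity gives

$${\rm E}(Y+g-\theta)^2=v+{\rm E}(2vg'+g^2).\tag{6}$$

Let $B(x)=(1+e^{-x/\sqrt m})^{-1}$, and define the smoothed rank $R=m^{-1}\sum_iB(Y-X_i)$. With $T=Y-X_1$, our predictor is $Y+g$, where

$$g=\frac\rho m\{\psi_-(R)-\Delta(R)H(T)\}-\frac{W(Y)}{m^2}-\frac{\arctan T}{m}.\tag{7}$$

The functions $H$ and $W$ are constructed in Section S.2. The first term of (7) applies the shrinkage of Levit and Bickel on the rank scale. It produces the gain wherever there are about $\rho$ or more classes per unit length. The function $H$ is a deconvolved step at the labelled class, and the arctangent pays for its variance.

The statistic $W$ produces the gain where the classes are sparser. It is built from a bounded analytic product with one factor for each class. The expectation of this product nearly vanishes at every $\mu_i$, although no $\mu_i$ is located accurately.

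**Proposition 1 (attainment).** Suppose that $m\to\infty$ and $\max_is_i^2=o(\log m)$, and let $a=(1+s_1^2)^{-1}$. Fix $z<\pi^2$ and $\varepsilon_0\in(0,1)$. There is a $g$ of the form (7), with $\sup|g|\to0$ and $g'$ bounded, such that for large $m$, uniformly over (5),

$${\rm E}(2vg'+g^2)\le-\frac{\rho^2}{m^2}\left\{4z-\varepsilon_0+8(1-\varepsilon_0)\kappa(z)\,m\sqrt{a/2}\;1_{(\gamma=1)}\right\}.\tag{8}$$

**Proposition 2 (lower bound on the risk).** Under the conditions of Theorem 1, $\Gamma(p)\le\{J(t)+o(1)\}\rho^2/m^2$. For $p=0$, this holds with no condition on the sample sizes.

*Proof of Theorem 1:* Take $v=1$ in (6), and average (8) over a law in $\mathcal P_p$. Letting $\varepsilon_0\to0$ and maximizing over $z$ gives $\liminf m^2\Gamma(p)/\rho^2\ge J(t)$. Proposition 2 gives the reverse bound. Since $\rho^2=\log m/(2\pi^2)$, the theorem follows from Lemma 1(II). □

### 2.3 Unknown parameters

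Absorb any intercept into the $\alpha_i$, and suppose that $\Sigma_x=\sum_{i,j}(x_{ij}-\bar x_{i\cdot})(x_{ij}-\bar x_{i\cdot})'$ is nonsingular. Let $\hat\beta$ be the within-class least squares estimator from the training data. Let $\hat\tau^2$ be the residual mean square, with $\nu$ degrees of freedom.

**Theorem 2 (attainment with estimated parameters).** In addition to the conditions of Theorem 1, suppose that for some $\eta>0$,

$$\nu\ge m^{3\eta},\qquad k_{\rm n}\max_i(\bar x_{i\cdot}-\bar x_{{\rm n}\cdot})'\Sigma_x^{-1}(\bar x_{i\cdot}-\bar x_{{\rm n}\cdot})\le m^{-3\eta}.\tag{9}$$

Then there is a predictor, not depending on $\beta$ or $\tau^2$, such that uniformly over $\beta$, $\tau^2$ and $\mathcal P_p$,

$${\rm E}(\hat\theta-\theta_{\rm n})^2\le\frac{\tau^2}{k_{\rm n}}\left[1-\left\{\frac{J(t)}{2\pi^2}+o(1)\right\}\frac{\log m}{m^2}\right].$$

For example, (9) holds if $k_*\ge2$, the covariates are bounded and of fixed dimension, and the smallest eigenvalue of $\Sigma_x$ has order $\sum_ik_i$.

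*Proof:* Put

$$\hat e=\hat\tau/\sqrt{k_{\rm n}},\qquad Y=\bar y_{{\rm n}\cdot}/\hat e,\qquad X_i=\{\bar y_{i\cdot}+(\bar x_{{\rm n}\cdot}-\bar x_{i\cdot})'\hat\beta\}/\hat e,$$

and let $\hat\theta=\hat e(Y+g)$. Fix $(\alpha,\gamma)$. The class means are independent of $(\hat\beta,\hat\tau)$. Given these estimators, $(Y,X)$ therefore has the distribution in (5), with

$$\theta=\theta_{\rm n}/\hat e,\qquad v=\tau^2/\hat\tau^2,\qquad\mu_\gamma-\theta=(\bar x_{{\rm n}\cdot}-\bar x_{\gamma\cdot})'(\hat\beta-\beta)/\hat e.$$

By (9) and the normal and chi-squared tail bounds, the two inequalities in (5) fail with probability at most $C\exp(-m^\eta/C)$.

When they hold, the conditional MSPE divided by $\tau^2/k_{\rm n}$ is $1+v^{-1}{\rm E}(2vg'+g^2)$, and (8) applies. When they fail, this ratio is at most $2+2/v$. Since ${\rm E}v^{-2}\le3$, that event contributes $o(m^{-2})$. Average over $(\alpha,\gamma)$. Finally, let $\varepsilon_0\to0$ and let $z$ approach the supremum in (3), both sufficiently slowly. □

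## 3 The gain for arbitrary sample sizes

**Theorem 3 (order of the uniform gain).** Suppose that $k_1=\dots=k_m=k$. There is an absolute constant $C$ such that, for all $m\ge2$ and $k,k_{\rm n}\ge1$,

$$C^{-1}\frac{\log m}{m^2}\min\left(1,\frac{k\log m}{k_{\rm n}}\right)\le\Gamma(0)\le C\,\frac{\log m}{m^2}\min\left(1,\frac{k\log m}{k_{\rm n}}\right).$$

Thus $\log m$ in the sample size condition of Theorem 1 cannot be replaced by a sequence of larger order.

The reason is that about $\log m$ classes can move together, sweeping out an interval, while the training data barely change in distribution. Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$, and let $r(\vartheta)$ be one half of the vector of roots of $\mathcal T_N(x)=\vartheta$. The first $N-1$ power sums of these roots do not depend on $\vartheta$. Matching moments is a standard way to make normal mixtures indistinguishable (e.g., Wu and Yang 2020). We need a version for randomly permuted means, a type of mixture studied by Han and Niles-Weed (2024).

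**Lemma 2.** Let $N\ge2$ and $\vartheta\in[-1,1]$. Permute $r(\vartheta)$ uniformly at random and add $N(0,I_N)$ noise. The Fisher information about $\vartheta$ in the result is at most $9e^{-N}$.

*Proof:* The density with respect to $N(0,I_N)$ is

$$L_\vartheta(x)=\frac1{N!}\sum_\sigma\exp\Big(\sum_jx_jr_{\sigma(j)}-\frac12\sum_jr_j^2\Big).$$

This is an entire symmetric function of the roots, and hence an entire function of $\vartheta$. For complex $\vartheta$, its norm in $L^2\{N(0,I_N)\}$ satisfies $\|L_\vartheta\|^2\le\exp(\sum_j|r_j|^2)$.

Suppose that $|\vartheta|\le\sinh N$. Every root is $\cos\zeta$ for some $\zeta$ with $\cos N\zeta=\vartheta$. This forces $|{\rm Im}\,\zeta|\le1$, so $|r_j|\le(\cosh1)/2$ and $\|L_\vartheta\|^2\le e^{0.6N}$. Cauchy's estimate, with radius $\sinh N-1\ge e^N/3$, now gives $\|\partial_\vartheta L_\vartheta\|^2\le9e^{-1.4N}$ on $[-1,1]$.

On that interval the $r_j$ lie in $[-1/2,1/2]$ and sum to zero. Jensen's inequality gives $L_\vartheta\ge e^{-N/8}$. The information is therefore at most $e^{N/8}\|\partial_\vartheta L_\vartheta\|^2\le9e^{-N}$. □

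*Proof of Theorem 3:* Work in (4), with $s^2=k_{\rm n}/k$.

*Upper bound on $\Gamma(0)$.* Proposition 2 and the trivial bound $\Gamma(0)\le1$ give $\Gamma(0)\le C\lambda/m^2$. It remains to prove that $\Gamma(0)\le C\lambda^2/(s^2m^2)$.

For bounded $m$, take $\gamma=1$ and let only $\mu_1$ vary. The minimax risk in this submodel is $(1+s^{-2})^{-1}$, so $\Gamma(0)\le s^{-2}$.

For large $m$, let $N=2\lceil2\lambda\rceil$. Form $\lfloor m/N\rfloor$ blocks of $N$ classes, and give any remaining classes fixed means. Attach the interval $[js-s/2,\,js+s/2]$ to block $j$. When $\theta$ lies in interval $j$, put

$$\vartheta_j=\mathcal T_N\{2(\theta-js)/s\},\qquad\vartheta_l=1\quad(l\ne j).$$

Let the means in each block $l$ be an independent random permutation of the entries of $ls+s\,r(\vartheta_l)$. One mean in block $j$ equals $\theta$, and we take $\gamma$ to be its index.

Since $N$ is even, $\mathcal T_N(\pm1)=1$. The density of $X$ is therefore continuous and piecewise smooth in $\theta$. Because $|\mathcal T_N'|\le N^2$ on $[-1,1]$, Lemma 2 bounds its Fisher information by $36N^4e^{-N}/s^2$.

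The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean information in the data. Apply it with the squared-cosine prior on the union of the intervals. This gives

$$1-\Gamma(0)\ge\left(1+\frac{36N^4e^{-N}}{s^2}+\frac{4\pi^2}{s^2\lfloor m/N\rfloor^2}\right)^{-1},$$

which is the required bound.

*Lower bound on $\Gamma(0)$.* There are $b_0>0$ and $m_0$ with the following property. For $m\ge m_0$ and common variance $s_0^2=b_0\lambda$, some $g$ satisfies ${\rm E}(2g'+g^2)\le-\lambda/m^2$ throughout (4). Otherwise this would fail along a sequence with $m\to\infty$ and $s_0^2/\lambda\to0$, contradicting Proposition 1 with $z$ near $\pi^2$.

We may use auxiliary randomness, since averaging over it does not increase the risk. If $s\le s_0$, add noise to the $X_i$. If $s>s_0$, put $c=s_0/s$ and use

$$\tilde g(y;X)=c\,g\big(cy+\sqrt{1-c^2}\,Z;\ cX\big),$$

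where $Z$ is an independent standard normal variable. At $y=Y$, the arguments of $g$ follow (4) with variance $s_0^2$. Hence ${\rm E}(2\tilde g'+\tilde g^2)\le-c^2\lambda/m^2$.

By (6), $\Gamma(0)\ge\lambda m^{-2}\min(1,b_0\lambda/s^2)$. For $m<m_0$, append $m_0-m$ simulated classes. □

## 4 Conclusion and discussion

Knowing that a match exists permits a uniform improvement on the direct predictor, and Theorems 1 and 3 show how large it can be. The improvement is small. Without a label, a relative gain of larger order than $m^{-2}\log m$ must rely on assumptions about the random effects or the class index. On the other hand, training classes of size much larger than $k_{\rm n}/\log m$ already give the full uniform gain.

The predictor (7) is an asymptotic construction, and we have not studied it numerically. The exact constant is not determined when $k_{\rm n}/k$ has order $\log m$ or larger. Theorem 1 describes labels near the threshold and does not cover a fixed $p>0$.

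## Supplementary Material

Throughout, $Z$ is standard normal, $\phi_v$ is the $N(0,v)$ density, and $\phi=\phi_1$. The notation $\tilde O(\cdot)$ hides a factor $m^{o(1)}$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. With $\hat h(\omega)=\int e^{-i\omega x}h(x)\,dx$, Fourier inversion gives

$$(1+x^4)|h(x)|\le\|\hat h\|_1+\|\hat h^{(4)}\|_1.\tag{S1}$$

### S.1 Proof of Lemma 1

(I) Let $S(x)=\sin(\sqrt z\,x)/\sqrt z$, so that $S''=-zS$ and $S'^2+zS^2=1$. For small $e>0$, $S$ is positive on $(0,1+2e]$. Put

$$\psi_-(x)=2S'(x+e)/S(x+e),\qquad\psi_+(x)=-\psi_-(1-x).$$

Both functions satisfy the differential equation. Both decrease, because $\psi_-'(x)=-2/S(x+e)^2$. The addition formula gives

$$\Delta(x)=\frac{2S(1+2e)}{S(x+e)S(1-x+e)}.$$

Since $\log S$ is concave, $\Delta$ is smallest at $1/2$. As $e\to0$, $\Delta(1/2)\to4\kappa(z)$.

(II) Let $\psi(x)$ equal $\psi_-(x+1/2)$ for $x<0$ and $\psi_+(x+1/2)$ for $x>0$. For admissible $u$, integration by parts gives

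$$4\int u'^2\ge\int(4\psi uu'-\psi^2u^2)=4z+2\Delta(1/2)u(0)^2.$$

Hence $4\int u'^2\ge J(t)$.

Conversely, for $z\le\pi^2$, let $u_z$ be $S(1/2-|x|)$ normalized in $L^2$. Then $4\int u_z'^2=4z+8\kappa(z)u_z(0)^2$, with $\kappa(\pi^2)=0$. The value $u_z(0)^2$ is continuous in $z$, equals 2 at $z=\pi^2$, and tends to infinity as $z\to-\infty$.

For $t\le2$, the function $u_{\pi^2}$ is admissible and has value $4\pi^2\le J(t)$. For $t>2$, choose $z$ with $u_z(0)^2=t$; the value is again at most $J(t)$. This proves the variational formula.

As a finite supremum of increasing linear functions, $J$ is convex, and it is constant near zero, so it is continuous. Finally, the derivative of $4z+8t\kappa(z)$ at $z=\pi^2$ is $4-2t$. Thus $J(t)>4\pi^2$ for $t>2$. □

### S.2 Construction of $W$ and $H$

Assume (5) and the conditions of Proposition 1, and fix $\varepsilon\in(0,1/4)$. All bounds are uniform and hold for large $m$. Put

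$$b=B',\qquad D_0=\sum_ib(\theta-\mu_i),\qquad T_0=\theta-\mu_1,\qquad w(x)=(1+x^2)^{-1}.$$

Note that $b\le m^{-1/2}$ and $b(x+u)\le e^{|u|/\sqrt m}b(x)$.

Products of hyperbolic tangents, combined with Jensen's inequality, are a known tool for quadrature lower bounds (Sugihara 1997). In the next proof we modify the factors so that their *expectations* have the required zeros. The deconvolution kernels in both lemmas follow Stefanski and Carroll (1990).

**Lemma S1.** There is a function $W(y)=W(y;X)$, with $\sup|W|=o(m)$ and bounded derivative, such that ${\rm E}W'(Y)\ge-1$ always, and ${\rm E}W'(Y)\ge\rho^3$ if $D_0\le(1-4\varepsilon)\rho$.

*Proof: Step 1: the factors.* Let $d=d_0\max(1,s_1,\dots,s_m)$, where $d_0$ is a large constant. Then $e^{d\Omega}=m^{o(1)}$. Define

$$Q_i(x)=\frac{\cosh\{\pi x/(2d)\}-c_i}{\cosh\{\pi x/(2d)\}+c_i},\qquad q_i(x)={\rm E}\,Q_i(x-\sqrt v\,s_iZ),$$

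where $c_i\ge1$ solves ${\rm E}\,Q_i(\sqrt{1-\delta}\,s_iZ)=0$. On the strip $|{\rm Im}\,x|\le d$, the hyperbolic cosine has nonnegative real part, so $|Q_i|\le1$.

On the real line, $Q_i$ is even, increases with $|x|$, and has derivative $O(1/d)$. Hence $q_i(0)\ge0$, and $q_i(x)\le C\delta$ for $|x|\le\delta$.

As $d_0\to\infty$, we have $c_i\to1$, and $q_i(d\,\cdot)$ converges to $\tanh^2(\pi\,\cdot/4)$ uniformly, together with two derivatives. The convergence is also uniform in $i$, $m$ and $v$. Since $q_i(0)\ge0$ and $q_i'(0)=0$, for large $d_0$ we obtain

$$C^{-1}\min(x^2,1)\le q_i(dx)\le1.$$

The formula for $Q_i$ also gives $1-q_i(dx)\le Ce^{-\pi|x|/2}$.

Now $-\int\log\tanh^2(\pi x/4)\,dx=2\pi$. By dominated convergence, we can fix $d_0$ so that, for large $m$,

$$\int e^{|x|/\sqrt m}\,|\log q_i(x)|\,dx\le2\pi d(1+\varepsilon).\tag{S2}$$

Put

$$\Pi(y)=\prod_iQ_i(y-X_i),\qquad V(y)={\rm E}\,\Pi(y)=\prod_iq_i(y-\mu_i).$$

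Then $V$ is analytic and bounded by 1 on the strip, it is nonnegative on the real line, and $V(\theta)\le C\delta$.

*Step 2: the statistic.* Let $\Omega_1=(1-\varepsilon)\Omega$. Take a smooth even cutoff $\chi$ that equals 1 on $[-\Omega_1,\Omega_1]$, vanishes for $|\omega|\ge\Omega_1+1$, and has derivatives bounded uniformly in $m$. Define kernels by $\hat\ell_0=\chi$ and $\hat\ell=\chi e^{\omega^2/2}$. Set

$$M=e^{(1-2\varepsilon)d\Omega},\qquad A(x)=\int_{-\infty}^x(b-\ell),\qquad W=M\,A*\Pi.$$

Both $b$ and $\ell$ integrate to 1. By (S1),

$$\|A\|_1\le\int|x|(b+|\ell|)=\tilde O\big(m^{1/2}+m^{(1-\varepsilon)^2}\big).$$

Since $|\Pi|\le1$ and $M=m^{o(1)}$, we have $\sup|W|=o(m)$. The derivative $W'=M(b-\ell)*\Pi$ is bounded, and

$${\rm E}W'(Y)=M(b*\phi_v*V)(\theta)-M(\ell*\phi_v*V)(\theta).\tag{S3}$$

*Step 3: the second term of (S3).* By (S1), $\|\ell*\phi_v-\ell_0\|_1=\tilde O(\delta)$. The Poisson formula for the strip writes $V$ as the convolution of $\{V(\cdot+id)+V(\cdot-id)\}/2$ with the kernel whose transform is $1/\cosh(d\omega)$. Applying (S1) to $(1-\chi)/\cosh(d\omega)$ gives

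$$\|V-\ell_0*V\|_\infty\le Cd^4e^{-d\Omega_1}.$$

Since $V(\theta)\le C\delta$, the second term has absolute value at most $\tilde O(\delta)+Cd^4e^{-\varepsilon d\Omega}=o(1)$.

*Step 4: the first term of (S3).* This term is nonnegative, which proves the first assertion. We have $b*\phi_v\le\{1+o(1)\}b$. Jensen's inequality and (S2) therefore give

$$\begin{aligned}\log(b*\phi_v*V)(\theta)&\ge\sum_i\int(b*\phi_v)(\theta-\mu_i-x)\log q_i(x)\,dx\\&\ge-\{1+o(1)\}\,2\pi d(1+\varepsilon)D_0.\end{aligned}$$

If $D_0\le(1-4\varepsilon)\rho$, this is at least $-(1-3\varepsilon)d\Omega$. The first term of (S3) is then at least $e^{\varepsilon d\Omega}\ge\rho^3+1$. □

**Lemma S2.** There is a smooth function $H$ such that

$$|H(x)-1_{(x>0)}|+|H'(x)|\le m^{(1-\varepsilon)/2}w(x),$$

$${\rm E}H'(T)\ge(1-3\varepsilon)\rho_1\,1_{(\gamma=1)}-\tilde O(\delta)\,w(T_0).$$

*Proof:* Take an even real $\varphi\in C_c^\infty(-1/2,1/2)$ with $\int\varphi^2=1$ and $(\int\varphi)^2\ge1-\varepsilon$. Then $K_0=\hat\varphi^2/(2\pi)$ is a probability density, its transform is supported in $[-1,1]$, and $K_0(0)\ge(1-\varepsilon)/(2\pi)$.

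Let $\Omega_2=(1-\varepsilon)\sqrt{a\lambda}=2\pi(1-\varepsilon)\rho_1$ and $K(x)=\Omega_2K_0(\Omega_2x)$. Define $H$ by $H(-\infty)=0$ and $\widehat{H'}=\hat Ke^{\omega^2/(2a)}$. Then $\int H'=1$, and (S1) gives $(1+x^4)|H'(x)|=\tilde O(m^{(1-\varepsilon)^2/2})$. The first assertion follows.

Since $T\sim N(T_0,v/a)$, the function $T_0\mapsto{\rm E}H'(T)$ has transform $\hat Ke^{(1-v)\omega^2/(2a)}$. By (S1), it equals $K(T_0)+\tilde O(\delta)w(T_0)$. Finally, $K\ge0$ everywhere, and $K(T_0)\ge(1-3\varepsilon)\rho_1$ when $|T_0|\le\delta$. □

### S.3 Proof of Proposition 1

First choose $\psi_\pm$ from Lemma 1 with $\Delta\ge4(1-\varepsilon_0/2)\kappa(z)$, and let $C_0=\max|\psi_\pm'|$. Then construct $W$ and $H$ with a small $\varepsilon$, to be fixed at the end.

Write $\psi$ for $\psi_-$ when $T\le0$ and for $\psi_+$ when $T>0$. Put $D=\sum_ib(Y-X_i)\le\sqrt m$. By (7) and the two lemmas,

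$$g=\frac\rho m\psi(R)+O\big\{m^{-1}+\rho m^{-(1+\varepsilon)/2}w(T)\big\}.$$

In particular, $\sup|g|\to0$. Squaring this expression and differentiating (7) give

$$g^2=\frac{\rho^2}{m^2}\{\psi(R)^2+o(1)\}+o(m^{-1})w(T),$$

$$g'=\frac{\rho D}{m^2}\psi'(R)-\frac\rho m\Delta(R)H'(T)-\frac{W'(Y)}{m^2}-\{1+o(1)\}\frac{w(T)}m.$$

Using $\psi^2=-4z-2\psi'$ and $\psi'<0$, we obtain

$$\begin{aligned}2vg'+g^2\le{}&\frac{\rho^2}{m^2}\{-4z+o(1)\}+\frac2{m^2}\left[C_0\rho^2(1-vD/\rho)_+-vW'(Y)\right]\\&-\frac1m\left[2v\rho\,\Delta(R)H'(T)+w(T)\right].\end{aligned}\tag{S4}$$

*The first bracket.* If $D_0\le(1-4\varepsilon)\rho$, Lemma S1 bounds its expectation by $C_0\rho^2-v\rho^3<0$. Otherwise, use ${\rm E}|D-D_0|=o(D_0)$, which follows from the slow variation of $b$. This gives ${\rm E}(1-vD/\rho)_+\le4\varepsilon+o(1)$, while ${\rm E}W'(Y)\ge-1$. In both cases the expectation is at most $\{4C_0\varepsilon+o(1)\}\rho^2$.

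*The second bracket.* Let $R_0=m^{-1}\sum_iB(\theta-\mu_i)$. Then

$$|R-R_0|\le m^{-1/2}\Big(|Y-\theta|+m^{-1}\sum_i|X_i-\mu_i|\Big).$$

The ratio $w(T)/w(T_0)$ and its reciprocal are both at most $2\{1+(T-T_0)^2\}$. Hence

$${\rm E}\{\Delta(R)H'(T)\}=\Delta(R_0){\rm E}H'(T)+\tilde O(m^{-\varepsilon/2})w(T_0),$$

$${\rm E}w(T)\ge\frac{w(T_0)}{2(1+v/a)}\ge\frac{w(T_0)}\lambda.$$

Thus ${\rm E}w(T)$ absorbs both this error and the error in Lemma S2. The expectation of the second bracket is at least

$$8v(1-\varepsilon_0/2)(1-3\varepsilon)\kappa(z)\rho\rho_1\,1_{(\gamma=1)}.$$

Insert the two bounds into (S4), and take $\varepsilon$ small in terms of $\varepsilon_0$ and $C_0$. This proves (8). □

### S.4 Proof of Proposition 2

We construct a prior in model (4). We repeatedly use the following consequence of Poisson summation. Let $\varphi$ be a positive multiple of the $N(x_1,\sigma_0^2)$ density, where $h\le\sigma_0$ and both $\sigma_0$ and $1/h$ are $\tilde O(1)$. For fixed $j\ge0$ and any $x_0$,

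$$h\sum_{x\in x_0+h\mathbb Z}(x-x_1)^j\varphi(x)=\int(x-x_1)^j\varphi(x)\,dx+\tilde O\big(e^{-2\pi^2\sigma_0^2/h^2}\big)\int\varphi.\tag{S5}$$

*Step 1: the prior.* Fix $\varepsilon>0$. Take the minimizer in Lemma 1(II) for a value slightly above $t$, and compress and mollify it. This gives $0\le u\in C_c^\infty(-1/2,1/2)$ with

$$\int u^2=1,\qquad u(0)^2>t,\qquad4\int u'^2\le J(t)+\varepsilon.$$

Choose $\zeta\in(0,1/3)$ with $(1+\zeta)^2t<u(0)^2$ and $(1+\zeta)\,{\rm diam}({\rm supp}\,u)<1$. Put

$$\Lambda=\frac m\rho,\quad U(x)=u(x/\Lambda),\quad f=\frac{U^2}\Lambda,\quad h=\frac1{(1+\zeta)\rho},\quad h_1=\frac1{(1+\zeta)\rho_1}.$$

Also put $p'=(1+\zeta)p=\tilde O(1/m)$, $r=\lambda^2$ and $e_r(x)=e^{-x^2/(2r^2)}$. For $\xi\sim N(0,r^2)$, consider the signed measure

$$G_\xi=h\sum_{x\in h\mathbb Z}\Big\{f(x)-\frac{p'}{h_1}e_r(x-\xi)\Big\}\delta_x+p'\sum_{x\in\xi+h_1\mathbb Z}e_r(x-\xi)\,\delta_x,$$

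where $\delta_x$ is a point mass. By Poisson summation, its total mass differs negligibly from 1.

Condition $\xi$ on $|\xi|\le r^2$, replace $e_r$ by zero outside $[-r^2,r^2]$, and normalize $G_\xi$. These changes are negligible in total variation. The resulting measure is nonnegative, because on $[-2r^2,2r^2]$,

$$f(x)=\{u(0)^2+o(1)\}\frac\rho m>\{(1+\zeta)^2t+o(1)\}\frac\rho m=\frac{p'}{h_1}.$$

Next, round the atoms $\xi+jh_1$, $j\ne0$, to the grid $m^{-2/3}\mathbb Z$. Given $\xi$, draw $\theta$ from the measure so obtained.

Let $\mu_1=\xi$. Place other classes at the fixed points of $h\mathbb Z\cap{\rm supp}f$ and of $m^{-2/3}\mathbb Z\cap[-3r^2,3r^2]$. By the choice of $\zeta$, there are fewer than $m-1$ such points for large $m$. Unused classes receive fixed means and probability zero. The atom at $\xi$ is assigned to class 1 and has mass at least $p$, so the prior belongs to $\mathcal P_p$.

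Only $(X_1,Y)$ is informative. Write $Z=Y-\theta$, and let $F$ be the conditional density of $Y$ given $X_1$. The Bayes risk is $1-I$, where

$$I={\rm E}\{{\rm E}(Z\mid X_1,Y)^2\}={\rm E}\int\frac{F'(y)^2}{F(y)}\,dy.$$

Thus $\Gamma(p)\le I$. By Jensen's inequality and the normal tail bound, an event of probability at most $P$ determined by $(X_1,Y)$ contributes at most $CP\log(e/P)$ to $I$. We may therefore assume that $|X_1|\le r^2/2$ and $|Y|\le\Lambda$.

*Step 2: the effect of the label.* Let $F_0(y)=h\sum_{x\in h\mathbb Z}f(x)\phi(y-x)$. For $|y|>3r^2$, both $F-F_0$ and $F'-F_0'$ are negligible.

Suppose that $|y|\le3r^2$. Up to negligible total variation, the law of $\xi$ given $X_1$ is normal, with some mean $\bar\xi$ and variance $s_1^2r^2/(r^2+s_1^2)$. Let $v_1$ be one plus this variance, so that $v_1=\{1+o(1)\}/a$. Rounding moves mass $\tilde O(1/m)$ by at most $m^{-2/3}$. Therefore

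$$F=F_0+\frac{p'}{h_1}(A_1-A_0)+\tilde O(m^{-5/3}),$$

and the same relation holds for first derivatives. Here

$$A_1(y)=h_1\sum_{x\in h_1\mathbb Z}e_r(x)\phi_{v_1}(y-\bar\xi-x),\qquad A_0(y)={\rm E}_\xi\Big\{h\sum_{x\in h\mathbb Z}e_r(x-\xi)\phi(y-x)\Big\},$$

and ${\rm E}_\xi$ refers to the normal law just described.

Apply (S5) to both sums. The two integrals agree, each being $(e_r*\phi_{v_1})(y-\bar\xi)$. The exponent $2\pi^2\sigma_0^2/h^2$ is $\{(1+\zeta)^2+o(1)\}\lambda$ for $A_0$, and the corresponding exponent for $A_1$ is $\{(1+\zeta)^2+o(1)\}\lambda/2$. It follows that

$$|F-F_0|+|F'-F_0'|=\tilde O(m^{-(3+\zeta)/2}),\qquad|y|\le3r^2.\tag{S6}$$

*Step 3: the information.* Since $u\ge0$ is smooth, $u'^2\le2\|u''\|_\infty u$. Taylor's theorem then gives, with $U$ and $U'$ evaluated at $y$,

$$U(y+x)^2=U^2+2UU'x+O\{(U\Lambda^{-2}+\Lambda^{-3})(1+x^4)\}.$$

Sum this against $h\phi(x)$ and against $hx\phi(x)$ over $x\in h\mathbb Z-y$. By (S5),

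$$\Lambda F_0=U^2+O(\mathcal E),\qquad\Lambda F_0'=2UU'+O(\mathcal E),\qquad\mathcal E=m^{-1-\zeta}U+\Lambda^{-3}.\tag{S7}$$

We divide $[-\Lambda,\Lambda]$ into three regions.

(i) On $|y|\le3r^2$, (S6) and (S7) give $F\ge\rho/(Cm)$ and $F'=\tilde O(m^{-(3+\zeta)/2})$. This region contributes $\tilde O(m^{-2-\zeta})$ to $I$.

(ii) Where $|y|>3r^2$ and $U<m^{-1-\zeta/2}$, (S7) gives $\Lambda F=O(m^{-2-\zeta})$. This region has probability $O(m^{-2-\zeta})$, so it contributes $o(m^{-2})$.

(iii) On the remaining region, $\mathcal E=O(m^{-1-\zeta}U)$, which is both $o(U^2)$ and $o(U/\Lambda)$. Hence

$$F'^2/F\le\{1+o(1)\}\Lambda^{-1}\{2|U'|+o(\Lambda^{-1})\}^2.$$

The integral over this region is at most $\{4\int u'^2+o(1)\}\Lambda^{-2}$.

Together these give $I\le\{J(t)+\varepsilon+o(1)\}\rho^2/m^2$, and $\varepsilon$ is arbitrary.

When $p=0$, take $\xi=0$. All the class means are then fixed and $F$ is $F_0$ normalized. Step 2 is not needed, and the sample sizes do not enter the argument. □
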